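\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\av}{av}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Expectile regression with fixed-effects and no smoothness:\\ an aligned within-estimator and the exact growth condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Expectile regression with fixed-effects (ERFE) was proposed as a method for panels of $n$ subjects and $m$ periods that needs no error density. Its estimator was stated to be centred and normal at rate $\sqrt{nm}$ whenever $n,m\to\infty$. We show that this statement can fail however slowly $n$ grows, and we construct an estimator that recovers it. The new estimator aligns the subject effects across neighbouring expectile levels and then takes one within-transformation step. With no smoothness condition on the error distributions, its error is $O_p\{(nm)^{-1/2}+m^{-1}\}$, uniformly in the level. If $n/m\to0$ and there is no atom at the expectile, it has the normal limit originally stated, and its covariance matrix can be estimated consistently. Over panels with weak within-subject dependence, no estimator has a better rate, and none has this limit unless $n/m\to0$.
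\end{abstract}

\section{Introduction}

The fixed-effects model allows unobserved subject characteristics to be correlated with the regressors. Expectile regression (Newey and Powell, 1987) describes regressor effects away from the mean, and its covariance matrix involves no density. Barry, Oualkacha and Charpentier (2021), henceforth BOC, combined the two in the ERFE model. Their Theorem 1 states that $\sqrt{nm}(\widehat\beta_\tau-\beta_\tau)$ has a centred normal limit as $n,m\to\infty$, under moment and rank conditions only.

Estimating the effects creates a bias (Neyman and Scott, 1948), and the existing remedies rely on smoothness. In smooth models the bias has order $1/m$ and can be corrected (Hahn and Newey, 2004; Dhaene and Jochmans, 2015). Bonhomme, Jochmans, Newey and Weidner (2026) remove it to any order in moment models, using higher derivatives of the moments. For an expectile, the second derivative of the expected moment is already a multiple of the error density.

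For quantile regression, Galvao, Gu and Volgushev (2020) obtain a centred limit when $n(\log m)^2/m\to0$. Chiang and Wu (2026) and Arellano, Higgins and Weidner (2026) reach $n=o(m^3)$ by jackknifing, under serial independence. These results require differentiable densities. Effects that are pure location shifts, as in BOC, were used by Koenker (2004) and Canay (2011), and Chen and Huo (2021) showed that Canay's estimator is still biased. Expectiles of non-smooth distributions are well understood for a single sample (Holzmann and Klar, 2016). We know of no valid $\sqrt{nm}$ theory for them in the presence of incidental parameters.

The difficulty is that, without smoothness, the ERFE bias can have order $m^{-1/2}$. Our solution rests on the following observation. The bias exceeds $1/m$ only when the errors concentrate near the expectile. In the location-shift model, all subjects share this concentration, even if their regressors have disjoint supports. It can therefore be used to align the subjects, and the gain in precision is just enough to bring the bias back to $1/m$.

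The contributions are the following:
i.~an aligned estimator (AERFE) with rate $(nm)^{-1/2}+m^{-1}$ for error laws that may have atoms, singular parts or unbounded densities;
ii.~the limit law stated by BOC when $n=o(m)$, for one level and as a process, with a consistent covariance estimator;
iii.~a counterexample to Theorem 1 of BOC for every sequence $n\to\infty$;
iv.~lower bounds showing that the rate, the condition $n=o(m)$ and the use of neighbouring levels are all unavoidable.

Some of the underlying ideas are classical. Singularities of a known density speed up the estimation of a location (Ibragimov and Has'minskii, 1981). Ignatiadis, Saha, Sun and Muralidharan (2023) use other units to adapt to an unknown error law. The final step is a one-step estimator in the sense of Bickel (1975). To our knowledge, the alignment criterion and its analysis (Lemmas \ref{lem:share}--\ref{lem:align}) are new.

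Section \ref{sec:model} presents the model and the estimator. Section \ref{sec:asymp} states the results and Section \ref{sec:concl} concludes. The proofs are in the \textbf{Supplementary} section at the end.

\section{Models and Methods}\label{sec:model}

\subsection{Expectiles and the ERFE model}

For $s\in(0,1)$ let $\psi_s(u)=s+(1-2s)\ind(u\le0)$ and $\varphi_s(u)=\psi_s(u)u$. The expectile $\mu_s(Y)$ of an integrable variable $Y$ is the root $\mu$ of $\E\varphi_s(Y-\mu)=0$. We will use
\begin{equation}\label{eq:phi}
\varphi_s(u-v)-\varphi_s(u)=-\int_0^v\psi_s(u-z)\,dz,\qquad \varphi_t(u)-\varphi_s(u)=(t-s)|u|.
\end{equation}

We observe $y_{ij}\in\mathbb R$ and $x_{ij}\in\mathbb R^p$ for $i\le n$ and $j\le m$, with $p$ fixed. Regressors and effects are treated as non-random, so their relationship is unrestricted. All laws may depend on $(n,m)$. Put $X_{ij}=(1,x_{ij}\tp)\tp$. The model is
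\begin{equation}\label{eq:model}
\mu_s(y_{ij})=\alpha_i+\beta_{0s}+x_{ij}\tp\beta_s=\alpha_i+X_{ij}\tp\gamma_s,\qquad s\in T=[\tau_-,\tau_+]\subset(0,1).
\end{equation}
As in Section 2.3 of BOC, the effects $\alpha_i$ do not depend on the level. The fixed interval $T$ may be as short as one likes. The levels of interest form a compact interval $T_0$, possibly a single point, in the interior of $T$. We write
\[
\eps_{ijs}=y_{ij}-\mu_s(y_{ij}),\qquad h=m^{-1/2},\qquad \eta=(nm)^{-1/2}+m^{-1}.
\]
The ERFE estimator $\widehat\beta_\tau$ minimizes $\sum_{ij}\psi_\tau(u_{ij})u_{ij}^2$, where $u_{ij}=y_{ij}-a_i-x_{ij}\tp\beta$, over $\beta$ and $a_1,\dots,a_n$.

\subsection{The aligned ERFE estimator}

Let $T_m$ be the grid that divides $T$ into $m$ equal parts. For candidate effects $a=(a_i)$ and coefficients $b=(b_s)_{s\in T_m}$, define
\begin{gather*}
S_{is}=\frac1m\sum_jX_{ij}\varphi_s(y_{ij}-a_i-X_{ij}\tp b_s),\qquad
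\lambda_i=\max_s|S_{is}|+\max_{s\ne t}\frac{|S_{is}-S_{it}|}{|s-t|},\\
J(a,b)=\Big(\frac1n\sum_i\lambda_i^2\Big)^{1/2}+\sqrt n\,\max_s\Big|\frac1n\sum_iS_{is}\Big| ,
\end{gather*}
with maxima over $T_m$. The difference quotient in $\lambda_i$ is the essential term. If $a_i$ is misplaced relative to the other effects, then $S_{is}$ changes abruptly as $s$ crosses a level at which the errors concentrate.

\medskip
\noindent\textbf{Algorithm 1: the AERFE estimator.}
\begin{enumerate}
\item Let $(\widehat a,\widehat b)$ be a measurable minimizer of $J$ subject to $a_1=0$.
\item For $\tau\in T_0$, let $[\tau]$ be a nearest grid point. Let $\beta^{(0)}_\tau$ be the last $p$ coordinates of $\widehat b_{[\tau]}$, and put $\widehat\eps_{ij}=y_{ij}-\widehat a_i-X_{ij}\tp\widehat b_{[\tau]}$.
\item With $\psi^h_\tau(u)=(2h)^{-1}\int_{-h}^h\psi_\tau(u-z)\,dz$, compute
\[
\widehat w_{ij}=\psi_\tau^h(\widehat\eps_{ij}),\qquad
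\widehat x^*_{ij}=x_{ij}-\frac{\sum_k\widehat w_{ik}x_{ik}}{\sum_k\widehat w_{ik}},\qquad
\widehat D_1(\tau)=\frac1{nm}\sum_{ij}\widehat w_{ij}\widehat x^*_{ij}(\widehat x^{*}_{ij})\tp .
\]
\item Return $\displaystyle\widetilde\beta_\tau=\beta_\tau^{(0)}+\widehat D_1(\tau)^{-1}\frac1{nm}\sum_{ij}\widehat x_{ij}^*\varphi_\tau(\widehat\eps_{ij})$.
\end{enumerate}

The constraint $a_1=0$ is a normalization, since $b_s$ contains an intercept. Under \textbf{A2} below, $J$ is continuous and coercive on this set, so a minimizer exists. The proofs use only that $J(\widehat a,\widehat b)=O_p(h)$. Steps 3 and 4 are one iteration of the within-transformation algorithm of BOC, with slightly smoothed weights.

\section{Asymptotics}\label{sec:asymp}

\subsection{Asymptotics for the AERFE estimator}

Limits are taken as $n,m\to\infty$. The positive constants $c_0,C_0,M,\nu$ are fixed, and $u^\pm=\max(\pm u,0)$.

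\medskip
\noindent\textbf{A1}. The subjects are independent, model \eqref{eq:model} holds, and $c_0\le\E|\eps_{ijs}|\le C_0$ for $s\in T$.

\medskip
\noindent\textbf{A2}. $|X_{ij}|\le M$ and $m^{-1}\sum_jX_{ij}X_{ij}\tp\succeq c_0I$ for every $i$. The matrices $B_i(v)=m^{-1}\sum_j|X_{ij}\tp v|X_{ij}X_{ij}\tp$ satisfy $B_i(v)\preceq C_0B_k(v)$ for all $i,k$ and $v\in\mathbb R^{p+1}$.

\medskip
\noindent\textbf{A3}. $\E(\sqrt m\,G_i)^{2+\nu}\le C_0$ for every $i$, where
\[
G_i=\sup_{b}\Big\|\frac1m\sum_jX_{ij}X_{ij}\tp\big\{\ind(y_{ij}\le X_{ij}\tp b)-\PP(y_{ij}\le X_{ij}\tp b)\big\}\Big\|
+\sum_\pm\Big|\frac1m\sum_jX_{ij}(\eps^\pm_{ij\tau_-}-\E\eps^\pm_{ij\tau_-})\Big| .
\]

The last part of \textbf{A2} is a rank condition. It holds if $m^{-1}\sum_j(X_{ij}\tp v)^2(X_{ij}\tp\theta)^2$ is bounded below over all $i$ and all unit vectors $v,\theta$, because the eigenvalues of $B_i(v)$ are then of order $|v|$. This is the usual situation with continuous regressors, and it needs no overlap between subjects. The condition also holds for regressors with finitely many values, each taken by every subject with frequency bounded away from zero.

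Condition \textbf{A3} limits within-subject dependence by asking that within-subject averages converge at rate $\sqrt m$. It requires neither stationarity nor smoothness, as the next lemma shows.

\begin{lemma}\label{lem:mix}
Suppose that the sequences $(y_{ij})_j$ are strongly mixing at a common geometric rate, that $|X_{ij}|\le M$, and that $\E|\eps_{ij\tau_-}|^{4+\epsilon}$ is bounded for some $\epsilon>0$. Then \textbf{A3} holds with $\nu=2$.
\end{lemma}

\noindent\textbf{Asymptotics for a single expectile}

\medskip
\noindent Let $w_{ij}(\tau)=\E\psi_\tau(\eps_{ij\tau})$ and $x^*_{ij}=x_{ij}-\sum_kw_{ik}(\tau)x_{ik}/\sum_kw_{ik}(\tau)$. Define
\begin{gather*}
g_i(\tau)=\frac1m\sum_jx_{ij}^*\varphi_\tau(\eps_{ij\tau}),\qquad
D_1(\tau)=\frac1{nm}\sum_{ij}w_{ij}(\tau)x^*_{ij}(x^*_{ij})\tp,\\
D_0(s,t)=\frac mn\sum_i\E\, g_i(s)g_i(t)\tp,\qquad
\Sigma_{nm}(s,t)=D_1(s)^{-1}D_0(s,t)D_1(t)^{-1}.
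\end{gather*}
The limit of $\Sigma_{nm}(\tau,\tau)$ is the covariance matrix in Theorem 1 and Lemma 1 of BOC.

\begin{theorem}\label{th:main}
Assume \textbf{A1}--\textbf{A3}.

(a) With no condition on $n/m$,
\[
\sup_{\tau\in T_0}|\widetilde\beta_\tau-\beta_\tau|=O_p\big\{(nm)^{-1/2}+m^{-1}\big\}.
\]

(b) Let $n/m\to0$, and let $\tau\in T_0$ satisfy
\begin{equation}\label{eq:noatom}
\frac1{nm}\sum_{ij}\PP\big(|\eps_{ij\tau}|\le K/\sqrt m\big)\to0\qquad\text{for every }K>0 .
\end{equation}
Then
\begin{equation}\label{eq:linear}
\sqrt{nm}(\widetilde\beta_\tau-\beta_\tau)=D_1(\tau)^{-1}\sqrt{m/n}\,\sum_ig_i(\tau)+o_p(1).
\end{equation}
If $\Sigma_{nm}(\tau,\tau)\to\Sigma$, it follows that $\sqrt{nm}(\widetilde\beta_\tau-\beta_\tau)\xrightarrow{d}\mathcal N(0,\Sigma)$.
\end{theorem}

Condition \eqref{eq:noatom} carries no rate. For a fixed error law, it says only that there is no atom at the expectile. At such an atom, with $\tau\neq1/2$, even the expectile of one i.i.d.\ sample has a non-normal limit (Holzmann and Klar, 2016). Part (a) holds there too. Since the laws may vary with $(n,m)$, part (a) is uniform over all models with given constants.

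\medskip
\noindent\textbf{Asymptotics for several expectiles}

\begin{theorem}\label{th:process}
Assume \textbf{A1}--\textbf{A3}, $n/m\to0$, and $\Sigma_{nm}(s,t)\to\Sigma(s,t)$ for $s,t\in T_0$. Then $\sqrt{nm}(\widetilde\beta_\tau-\beta_\tau)$ converges, jointly over any finite set of levels satisfying \eqref{eq:noatom}, to a centred Gaussian process with covariance $\Sigma(s,t)$. The convergence holds in $\ell^\infty(T_0)^p$ if
\begin{equation}\label{eq:unif}
\lim_{r\downarrow0}\limsup_{n,m}\sup_{\tau\in T_0}\frac1{nm}\sum_{ij}\PP(|\eps_{ij\tau}|\le r)=0 .
\end{equation}
\end{theorem}

For inference, put
\[
\widehat g_i(\tau)=\frac1m\sum_j\widehat x^*_{ij}\big\{\varphi_\tau(\widehat\eps_{ij})-\widehat w_{ij}(\widehat x_{ij}^*)\tp(\widetilde\beta_\tau-\beta^{(0)}_\tau)\big\},\qquad
\widehat D_0(s,t)=\frac mn\sum_i\widehat g_i(s)\widehat g_i(t)\tp .
\]

\begin{theorem}\label{th:var}
Assume \textbf{A1}--\textbf{A3} and $n/m\to0$. If $s,t\in T_0$ satisfy \eqref{eq:noatom}, then
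\[
\widehat D_1(s)^{-1}\widehat D_0(s,t)\widehat D_1(t)^{-1}-\Sigma_{nm}(s,t)\xrightarrow{p}0 .
\]
\end{theorem}

\subsection{Asymptotics for the ERFE estimator}

The next result explains why the estimator had to be changed. In the \emph{binary design}, $p=1$, $m$ is even, and each subject has $x_{ij}=0$ in half of the periods and $x_{ij}=1$ in the others. This design satisfies \textbf{A2}. Model \eqref{eq:model} holds in it whenever the law of $y_{ij}-\alpha_i$ depends only on $x_{ij}$.

For a law $\Pi$ on $[0,2]$, let $\Pi^\tau$ be the law obtained by giving a draw from $\Pi$ an independent sign, negative with probability $\tau$. Its $\tau$-expectile is zero. Let $\Pi_0$ be uniform on $[1,2]$.

\begin{proposition}\label{prop:erfe}
(a) Assume \textbf{A1}--\textbf{A3} and $\max_{ij}\PP(|\eps_{ij\tau}|\le r)\le C_0r^\kappa$ for all $r>0$, where $0<\kappa\le1$. If $n=o(m^\kappa)$, then $\widehat\beta_\tau$ satisfies \eqref{eq:linear}.

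(b) Let $\tau\ne1/2$ and take the binary design. Let the errors be independent, with law $\Pi_0^\tau$ if $x_{ij}=0$ and law $\Pi^\tau$ if $x_{ij}=1$, where $\Pi(\{0\})<1$. Then, for some $c>0$ depending only on $\tau$,
\begin{equation}\label{eq:erfebias}
|\widehat\beta_\tau-\beta_\tau|\ge ch\,\Pi([0,ch])-O_p(\eta).
\end{equation}
In particular, for every sequence $n=n_m\to\infty$ there is a fixed absolutely continuous $\Pi$ for which $\sqrt{nm}\,|\widehat\beta_\tau-\beta_\tau|\xrightarrow{p}\infty$.
\end{proposition}

In (b) the errors are independent and bounded, and $D_0$ and $D_1$ are positive constants. Theorem 1 of BOC is therefore false as stated, and no growth condition repairs it. For the same data, Theorem \ref{th:main}(b) applies whenever $n=o(m)$. Taking $\Pi([0,r])=r^\kappa$ on $[0,1]$ in \eqref{eq:erfebias} shows that the exponent in (a) is sharp for $\kappa<1$.

\subsection{Lower bounds for all estimators}

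Fix $\tau\ne1/2$. Given a design, let $\mathcal M$ be the class of Gaussian models satisfying \textbf{A1} and \textbf{A3}, with $\nu\le2$, $c_0$ small enough and $C_0$ large enough. These models satisfy \eqref{eq:unif}.

\begin{theorem}\label{th:lower}
Take any sequence of designs satisfying \textbf{A2}.

(a) There is $c>0$ such that every estimator $\check\beta$ satisfies $\sup_{\mathcal M}\PP(|\check\beta-\beta_\tau|\ge c\eta)\ge1/4$.

(b) Suppose that $n/m\not\to0$. Then there is no estimator for which, along every sequence in $\mathcal M$, the Prokhorov distance between the law of $\sqrt{nm}(\check\beta-\beta_\tau)$ and $\mathcal N(0,\Sigma_{nm}(\tau,\tau))$ tends to zero.
\end{theorem}

Thus $\eta$ is the minimax rate under \textbf{A1}--\textbf{A3}, and $n=o(m)$ is the exact growth condition. In both respects, arbitrary error laws are no harder than Gaussian ones.

The proof uses within-subject correlations of order $1/m$, which the dependence assumption of BOC permits. Serial independence could improve the rate by at most a logarithm.

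\begin{proposition}\label{prop:indep}
In the binary design, consider the models satisfying \textbf{A1} and \textbf{A3}, with constants as above, whose errors are independent and have densities bounded by one. For some $c>0$ and all large $n,m$, every estimator satisfies $\sup\PP\{|\check\beta-\beta_\tau|\ge c/(m\log n)\}\ge1/4$ over these models.
\end{proposition}

Finally, the model must be imposed at more than one level.

\begin{proposition}\label{prop:single}
Let $T=\{\tau\}$ and take the binary design. For every sequence $n=n_m\to\infty$, no estimator has error $O_p(\eta)$ along all sequences of models satisfying \textbf{A1}--\textbf{A3} and \eqref{eq:noatom}.
\end{proposition}

\section{Conclusion}\label{sec:concl}

Inference on expectile slopes at rate $\sqrt{nm}$ is possible in the location-shift model with no error density. The ERFE estimator does not deliver it. The aligned estimator does, with the same covariance matrix and on the largest possible range $n=o(m)$.

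The results have limitations. Condition \textbf{A2} concerns each subject, so it is stronger than the pooled rank condition of BOC, and \textbf{A3} adds a restriction on dependence. Step 1 of Algorithm 1 is a finite-dimensional but non-convex problem, for which we give no complexity bound or numerical study. Under serial independence, our bounds leave open the range between $n\asymp m$ and $n\asymp m\log^2m$.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Arellano, M., Higgins, A. and Weidner, M. (2026). Quantile methods in large panels with fixed effects. arXiv:2610.38665.
\item Barry, A., Oualkacha, K. and Charpentier, A. (2021). Weighted asymmetric least squares regression with fixed-effects. arXiv:2108.04737.
\item Bickel, P. J. (1975). One-step Huber estimates in the linear model. \emph{J. Amer. Statist. Assoc.} 70.
\item Bonhomme, S., Jochmans, K., Newey, W. K. and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.
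\item Canay, I. A. (2011). A simple approach to quantile regression for panel data. \emph{Econom. J.} 14.
\item Chen, L. and Huo, Y. (2021). A simple estimator for quantile panel data models using smoothed quantile regressions. \emph{Econom. J.} 24.
\item Chiang, H. D. and Wu, W. B. (2026). Bias correction and inference for panel quantile regression. arXiv:2610.36443.
\item Dhaene, G. and Jochmans, K. (2015). Split-panel jackknife estimation of fixed-effect models. \emph{Rev. Econ. Stud.} 82.
\item Doukhan, P. (1994). \emph{Mixing: Properties and Examples}. Springer.
\item Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19.
\item Galvao, A. F., Gu, J. and Volgushev, S. (2020). On the unbiased asymptotic normality of quantile regression with fixed effects. \emph{J. Econometrics} 218.
\item Hahn, J. and Newey, W. K. (2004). Jackknife and analytical bias reduction for nonlinear panel models. \emph{Econometrica} 72.
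\item Holzmann, H. and Klar, B. (2016). Expectile asymptotics. \emph{Electron. J. Stat.} 10.
\item Ibragimov, I. A. and Has'minskii, R. Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.
\item Ignatiadis, N., Saha, S., Sun, D. L. and Muralidharan, O. (2023). Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. \emph{J. Amer. Statist. Assoc.} 118.
\item Koenker, R. (2004). Quantile regression for longitudinal data. \emph{J. Multivariate Anal.} 91.
\item Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. \emph{Econometrica} 55.
\item Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16.
\item Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
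\end{list}}

\section*{Supplementary: Proofs}

We write $\av$ for the average over $i\le n$ and put $e=(1,0,\dots,0)\tp$. Positive constants $c,C$ may change from line to line. They depend only on $p$, $T$, $T_0$, the constants in the assumptions and, where it appears, the number $L$. Dependence on the number $K$ is shown by writing $C_K$.

\subsection*{Preliminary bounds}

Define
\begin{gather*}
S_i(s,\theta)=\frac1m\sum_jX_{ij}\varphi_s(\eps_{ijs}-X_{ij}\tp\theta),\qquad \bar S_i(s,\theta)=\E S_i(s,\theta),\qquad Z_i(s)=S_i(s,0),\\
H_i(s)=\frac1m\sum_jw_{ij}(s)X_{ij}X_{ij}\tp,\qquad \omega_s(r)=|1-2s|\max_{ij}\PP(|\eps_{ijs}|\le Mr).
\end{gather*}
Then $\E Z_i(s)=0$ and $cI\preceq H_i(s)\preceq CI$. The maps $S_i(s,\cdot)$ and $\bar S_i(s,\cdot)$ are $C$-Lipschitz. By \eqref{eq:phi},
\[
S_i(s,\theta)-Z_i(s)=-\int_0^1\frac1m\sum_j\psi_s(\eps_{ijs}-uX_{ij}\tp\theta)X_{ij}X_{ij}\tp\theta\,du .
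\]
Hence, for all $s\in T$ and all $\theta$,
\begin{gather}
-\theta\tp\{S_i(s,\theta)-Z_i(s)\}\ge c|\theta|^2,\qquad -\theta\tp\bar S_i(s,\theta)\ge c|\theta|^2,\label{eq:mono}\\
|S_i(s,\theta)-Z_i(s)-\bar S_i(s,\theta)|\le G_i|\theta|,\qquad
|\bar S_i(s,\theta)+H_i(s)\theta|\le C|\theta|\,\omega_s(|\theta|).\label{eq:lin}
\end{gather}

Let $F_{ij}(s)=\PP(\eps_{ijs}\le0)$, and let $\bar F$ be its average over $i$ and $j$. The first step is to show that a concentration of the errors is described by one vector common to all subjects.

\begin{lemma}\label{lem:share}
Assume \textbf{A1} and \textbf{A2}. The map $s\mapsto\gamma_s$ is $C$-Lipschitz, and $c(t-s)\le\mu_t(y_{ij})-\mu_s(y_{ij})\le C(t-s)$ for $s<t$ in $T$. For interior $s<t$, put $f_{ij}=|1-2s|\{F_{ij}(t)-F_{ij}(s)\}$, with average $\bar f$. There is a vector $v$ such that, for all $i,j$,
\begin{equation}\label{eq:share}
c|X_{ij}\tp v|-C(t-s)\le f_{ij}\le C(\bar f+t-s),\qquad \bar f\le C(|v|+t-s).
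\end{equation}
Moreover, there is $c_1\ge1$ such that, whenever $s\pm c_1r$ are interior to $T$,
\begin{equation}\label{eq:omega}
\omega_s(r)\le Cr+C|1-2s|\{\bar F(s+c_1r)-\bar F(s-c_1r)\}\le Cr+\frac C{nm}\sum_{ij}\PP(|\eps_{ijs}|\le Cr).
\end{equation}
\end{lemma}

\begin{proof}
Drop the indices $i,j$, and put $A(s)=\E|\eps_s|$. By \eqref{eq:phi},
\[
(t-s)A(t)=\int_0^{\mu_t-\mu_s}\E\psi_s(\eps_s-z)\,dz .
\]
The integrand lies in $[c,1]$ and is right-continuous. This gives the bounds on $\mu_t-\mu_s$. It also shows that $A$ is Lipschitz and that $\mu_s$ has right derivative $A(s)/w(s)$. By \textbf{A2}, $\gamma_s$ is then Lipschitz and has a right derivative $\dot\gamma_s$, with $X\tp\dot\gamma_s=A(s)/w(s)$.

Take $v=\dot\gamma_t-\dot\gamma_s$. We have
\begin{equation}\label{eq:w}
w(t)-w(s)=(1-2s)\{F(t)-F(s)\}+(t-s)\{1-2F(t)\}
\end{equation}
and
\[
X\tp v=\frac{A(s)\{w(s)-w(t)\}}{w(s)w(t)}+\frac{A(t)-A(s)}{w(t)} .
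\]
Therefore $c|X_{ij}\tp v|-C(t-s)\le f_{ij}\le C(|v|+t-s)$. By \textbf{A2}, $m^{-1}\sum_j|X_{ij}\tp v|\ge c_0|v|/M$. Averaging the lower bound thus gives $|v|\le C(\bar f+t-s)$, and \eqref{eq:share} follows.

Choose $c_1$ so that $|\mu_{s\pm c_1r}-\mu_s|>Mr$. Then
\[
\PP(|\eps_s|\le Mr)\le F(s+c_1r)-F(s-c_1r)\le\PP(|\eps_s|\le Cr).
\]
Applying \eqref{eq:share} to the levels $s\pm c_1r$ proves \eqref{eq:omega}.
\end{proof}

Write $Z_i(s)=sZ_i^+(s)-(1-s)Z_i^-(s)$, where $Z_i^\pm(s)=m^{-1}\sum_jX_{ij}(\eps^\pm_{ijs}-\E\eps^\pm_{ijs})$. The argument for \eqref{eq:lin} gives $|Z_i^\pm(s)-Z_i^\pm(t)|\le G_i|\gamma_s-\gamma_t|$. Consequently,
\begin{equation}\label{eq:Z}
|Z_i(s)|\le CG_i,\qquad |Z_i(s)-Z_i(t)|\le CG_i|s-t| .
\end{equation}

Let $P_i(s)$ be non-random Lipschitz matrix functions with $\|P_i\|\le C$ and $\|\dot P_i(s)\|\le f(s)$ almost everywhere, and let $U=\av P_iZ_i$. For almost every $s$, $\dot U(s)$ is an average of independent centred vectors bounded by $C\{1+f(s)\}G_i$. By \textbf{A3} and Minkowski's inequality, for every interval $I$,
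\begin{equation}\label{eq:max}
\|U(s)\|_{L^2}\le\frac C{\sqrt{nm}},\qquad
\Big\|\sup_{s,t\in I}|U(s)-U(t)|\Big\|_{L^2}\le\frac C{\sqrt{nm}}\int_I(1+f).
\end{equation}

\subsection*{Alignment}

A stopping argument encloses a concentration of the errors between two levels at which the concentration is comparatively small.

\begin{lemma}\label{lem:window}
Assume \textbf{A1} and \textbf{A2}, and let $K$ be large enough. Suppose that $\tau\in T_0$, $r\ge h$ and $\omega_\tau(r)\ge K^2r$. Then there are $s,t\in T_m$, a number $\varrho\in(0,1]$ and a matrix $B\succeq0$ with $e\tp Be\ge c$ such that, with $V_i=H_i(s)-H_i(t)$,
\begin{gather}
r+|s-t|\le\frac{CKr\varrho}{\omega_\tau(r)},\qquad \omega_s(r)+\omega_t(r)\le\frac{C\varrho}K,\label{eq:win1}\\
\|V_i\|\le C\varrho,\qquad V_i\succeq\varrho B-\frac{C\varrho}KI\qquad\text{for every }i.\label{eq:win2}
\end{gather}
\end{lemma}

\begin{proof}
Extend $\bar F$ by constants outside $T$. Put $r'=c_1r$ and $N_k=\bar F(\tau+4kr')-\bar F(\tau-4kr')$. Since $r\le\omega_\tau(r)/K^2\le K^{-2}$, inequality \eqref{eq:omega} applies and gives $|1-2\tau|N_1\ge c\,\omega_\tau(r)>0$.

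Let $k\ge1$ be the first index with $N_{k+1}\le(1+1/K)N_k$. It exists because $N_k\le1$, and $N_k\ge(1+1/K)^{k-1}N_1\ge kN_1/K$. With $\varrho=|1-2\tau|N_k$ we obtain
\begin{equation}\label{eq:kr}
kr\le\frac{CKr\varrho}{\omega_\tau(r)}\le\frac{C\varrho}K\le\frac{C|1-2\tau|}K .
\end{equation}
For large $K$, the interval with endpoints $\tau\pm(4k+4)r'$ therefore lies in the interior of $T$, and $(1-2u)/(1-2\tau)\in[1/2,2]$ for $u$ in it.

Choose grid points $s_\pm$ within $r'$ of $\tau\pm(4k+2)r'$. The increments of $\bar F$ over the two intervals $[s_\pm-r',s_\pm+r']$ sum to at most $N_{k+1}-N_k\le N_k/K$. Together with \eqref{eq:omega} and \eqref{eq:kr}, this proves \eqref{eq:win1} for $\{s,t\}=\{s_-,s_+\}$.

Apply \eqref{eq:share} to $s_-<s_+$. Here $\varrho/2\le\bar f\le4\varrho$ and $s_+-s_-\le C\varrho/K$. Hence $f_{ij}\le C\varrho$ and, for large $K$, $|v|\ge c\varrho$. Set $(s,t)=(s_+,s_-)$ if $\tau<1/2$, and $(s,t)=(s_-,s_+)$ otherwise. By \eqref{eq:w}, $|w_{ij}(s)-w_{ij}(t)-f_{ij}|\le C\varrho/K$. Thus $\|V_i\|\le C\varrho$ and $V_i\succeq cB_i(v)-(C\varrho/K)I$. By \textbf{A2}, \eqref{eq:win2} holds with $B=cB_1(v/|v|)$, and $e\tp Be\ge c$.
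\end{proof}

The next lemma is deterministic and is the core of the argument. It bounds the product of the alignment error and the concentration.

\begin{lemma}\label{lem:align}
Assume \textbf{A1} and \textbf{A2}. For $s\in T_m$ let $\theta_{is}=d_s+\Delta_ie$, where $d_s\in\mathbb R^{p+1}$ and $\Delta_i\in\mathbb R$, and put $\vartheta_i=\max_s|\theta_{is}|$. Suppose that there are numbers $\ell_i$ and $L$ such that, for all $i$ and all $s,t\in T_m$,
\begin{enumerate}
\item[(i)] $\vartheta_i\le\ell_i$ and $\av\ell_i^2\le Lh^2$;
\item[(ii)] $|\bar S_i(s,\theta_{is})-\bar S_i(t,\theta_{it})|\le\ell_i(|s-t|+\vartheta_i)$;
\item[(iii)] $|\av\bar S_i(s,\theta_{is})|\le L\eta$.
\end{enumerate}
Then there is $K$, depending only on $L$ and the fixed constants, with the following property. For every $\tau\in T_0$, the numbers $\omega=\omega_\tau((K+2)h)$ and $\chi_i=\min(1,\vartheta_i/h)\,\omega_\tau(\vartheta_i+2h)$ satisfy
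\[
\chi_i\le C_K\ell_i+\omega,\qquad (\av\chi_i^2)^{1/2}\le C_K(h+\eta\omega/h).
\]
\end{lemma}

\begin{proof}
Let $i_0$ minimize $\ell_i$, so that $\ell_{i_0}\le Ch$. Moving a constant from the $\Delta_i$ to the $d_s$, we may take $\Delta_{i_0}=0$. Then $|d_s|\le Ch$ and $\big||\Delta_i|-\vartheta_i\big|\le Ch$.

Whenever Lemma \ref{lem:window} applies at a scale $r$, put $\delta=d_s-d_t$ and
\begin{equation}\label{eq:Xi}
\Xi_i=H_i(s)\theta_{is}-H_i(t)\theta_{it}=H_i(t)\delta+V_i\theta_{is}.
\end{equation}
By (ii), \eqref{eq:lin} and \eqref{eq:win1},
\begin{equation}\label{eq:Xibound}
|\Xi_i|\le C\varrho\Big\{\frac{Kr\ell_i}{\omega_\tau(r)}+\frac{\vartheta_i}K\Big\}\qquad\text{whenever }\vartheta_i\le r .
\end{equation}
Let $\mathcal I=\{i:\vartheta_i\le Kh\}$. For large $K$, this set contains $i_0$ and, by (i), at least half of the subjects.

\medskip
\noindent\textbf{Part 1: subjects outside $\mathcal I$.} We claim that
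\begin{equation}\label{eq:irr}
\omega_\tau(\vartheta_i+2h)\le CK^2\ell_i\qquad(i\notin\mathcal I).
\end{equation}
Take $r=\vartheta_i+2h\le3\vartheta_i$. If $\omega_\tau(r)<K^2r$, the claim follows from (i). Otherwise apply Lemma \ref{lem:window}.

Equation \eqref{eq:Xi} for $i_0$ gives $|\delta|\le C|\Xi_{i_0}|+C\varrho h$. By \eqref{eq:win2}, $e\tp V_ie\ge c\varrho$ for large $K$. The first coordinate of \eqref{eq:Xi} for $i$ therefore gives
\[
c\varrho\,\vartheta_i\le|\Xi_i|+C|\delta|+C\varrho h\le C\varrho\Big\{\frac{K\vartheta_i\ell_i}{\omega_\tau(r)}+\frac{\vartheta_i}K\Big\}.
\]
Here we used \eqref{eq:Xibound}, $\ell_{i_0}\le\ell_i$, $\vartheta_{i_0}\le\vartheta_i$ and $h\le\vartheta_i/K$. For large $K$ the last term is absorbed on the left, which proves \eqref{eq:irr}.

\medskip
\noindent\textbf{Part 2: subjects in $\mathcal I$.} Write $\langle\cdot\rangle$ for the average over $\mathcal I$, and put
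\[
\sigma^2=\big\langle(\Delta_i-\langle\Delta_i\rangle)^2\big\rangle\le Ch^2,\qquad
\zeta=\eta+\frac1n\sum_{i\notin\mathcal I}\vartheta_i .
\]
By \eqref{eq:irr}, $\omega\le CK^2\ell_i$ for $i\notin\mathcal I$. Hence, by (i),
\begin{equation}\label{eq:zeta}
\omega\zeta\le\omega\eta+C_Kh^2 .
\end{equation}

By (iii), $|\langle\bar S_i(u,\theta_{iu})\rangle|\le C\zeta$ for all $u\in T_m$. Replacing $\theta_{iu}$ by $\langle\theta_{iu}\rangle$ changes this average by at most $C\sigma$. So \eqref{eq:mono} gives $|\langle\theta_{iu}\rangle|\le C(\sigma+\zeta)$ for all $u$. Since $\theta_{iu}-\langle\theta_{iu}\rangle=(\Delta_i-\langle\Delta_i\rangle)e$, we get
\begin{equation}\label{eq:theta}
\langle\vartheta_i^2\rangle^{1/2}\le C(\sigma+\zeta).
\end{equation}

We next show that
\begin{equation}\label{eq:sigma}
\omega\sigma\le C_K(h^2+\omega\zeta).
\end{equation}
Take $r=(K+2)h$. The claim is clear if $\omega<K^2r$ or $\sigma\le K\zeta$. In the remaining case, Lemma \ref{lem:window} applies and $\langle\vartheta_i^2\rangle^{1/2}\le C\sigma$. Put $\Xi=\langle|\Xi_i|^2\rangle^{1/2}$. Then \eqref{eq:Xibound}, \eqref{eq:Xi}, and \eqref{eq:lin} with \eqref{eq:win1} give, respectively,
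\[
\Xi\le C\varrho\Big(\frac{Krh}\omega+\frac\sigma K\Big),\qquad
|\delta|\le C(\Xi+\varrho\sigma),\qquad
|\langle H_i(t)\theta_{it}\rangle|\le C\zeta+\frac{C\varrho\sigma}K\le\frac{C\sigma}K .
\]
Since $\theta_{is}=\theta_{it}+\delta$, equation \eqref{eq:Xi} implies
\[
\theta_{is}\tp\Xi_i=\theta_{is}\tp V_i\theta_{is}+\delta\tp H_i(t)\delta+\delta\tp H_i(t)\theta_{it}.
\]
Average this identity over $\mathcal I$ and drop the non-negative middle term. Because $B$ does not depend on $i$, we have $\langle\theta_{is}\tp B\theta_{is}\rangle\ge\sigma^2e\tp Be$. With \eqref{eq:win2}, this yields
\[
c\varrho\sigma^2-C\varrho\sigma^2/K\le C\sigma\,\Xi+C(\Xi+\varrho\sigma)\sigma/K .
\]
For large $K$ it follows that $\varrho\sigma\le C\,\Xi$, and so $\sigma\le CKrh/\omega+C\sigma/K$. Absorbing the last term proves \eqref{eq:sigma}.

\medskip
Finally, $\chi_i\le C_K\ell_i$ outside $\mathcal I$ by \eqref{eq:irr}, and $\chi_i\le\omega\min(1,\vartheta_i/h)$ on $\mathcal I$. The lemma follows from (i) and \eqref{eq:zeta}--\eqref{eq:sigma}.
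\end{proof}

\subsection*{Proofs of the upper bounds}

\begin{proof}[\textbf{Proof of Theorem \ref{th:main}}]
\textbf{Part 1: the aligned fit.} At $a_i=\alpha_i-\alpha_1$ and $b_s=\gamma_s+\alpha_1e$ we have $S_{is}=Z_i(s)$. By \eqref{eq:Z}, and by \eqref{eq:max} with $P_i$ the identity, $J=O_p(h)$ at this point. Given $\epsilon>0$, we may therefore fix $L$ and work on an event of probability at least $1-\epsilon$ on which
\[
J(\widehat a,\widehat b)\le Lh,\qquad \av G_i^2\le Lh^2,\qquad \sup_{s\in T}|\av Z_i(s)|\le L(nm)^{-1/2}.
\]
Put $\theta_{is}=\widehat b_s-\gamma_s+(\widehat a_i-\alpha_i)e$, so that $S_{is}=S_i(s,\theta_{is})$ at the minimizer. Let $\ell_i=C(\lambda_i+G_i)$, with $C$ large.

We check the conditions of Lemma \ref{lem:align}, with a larger $L$. Condition (i) follows from \eqref{eq:mono} and \eqref{eq:Z}. Condition (ii) follows from the definition of $\lambda_i$, \eqref{eq:lin} and \eqref{eq:Z}. Condition (iii) holds because
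\[
|\av\bar S_i(s,\theta_{is})|\le|\av S_{is}|+|\av Z_i(s)|+\av G_i\ell_i\le C\eta .
\]
From now on $K$ is fixed as in that lemma and absorbed in the constants. With $q_i=G_i+h+\chi_i$, we have for every $\tau\in T_0$
\begin{equation}\label{eq:q}
(\av q_i^2)^{1/2}\le C(h+\eta\omega/h),\qquad q_i\le C(\ell_i+h)+\omega .
\end{equation}

\noindent\textbf{Part 2: the within-transformation step.} For a positive definite matrix $H$ with first column $(H_{00},H_{x0}\tp)\tp$, let
\[
W(H)=(-H_{x0}/H_{00},\,I_p),\qquad \Gamma(H)=W(H)HW(H)\tp .
\]
Then $W(H)H=(0,\Gamma(H))$. On the set $cI\preceq H\preceq CI$, both maps are bounded and Lipschitz, and $\Gamma(H)\succeq cI$. Define
\[
\widehat H_i=\frac1m\sum_j\widehat w_{ij}X_{ij}X_{ij}\tp,\qquad
H_i^h=\frac1m\sum_j\E\psi^h_\tau(\eps_{ij\tau})X_{ij}X_{ij}\tp .
\]
We have $\widehat D_1=\av\Gamma(\widehat H_i)$, $D_1=\av\Gamma(H_i)$, $g_i=W(H_i)Z_i$ and $\|H_i^h-H_i\|\le C\omega_\tau(h)$, all at level $\tau$.

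Put $\theta_i=\theta_{i[\tau]}+\gamma_{[\tau]}-\gamma_\tau$. Then $\widehat\eps_{ij}=\eps_{ij\tau}-X_{ij}\tp\theta_i$, and $|\theta_i|\le\vartheta_i+Ch^2\le\vartheta_i+h$ for large $m$. The last $p$ coordinates of $\theta_i$ are $\beta_\tau^{(0)}-\beta_\tau$. With $R_i=S_i(\tau,\theta_i)-Z_i+\widehat H_i\theta_i$, Step 4 of the algorithm becomes
\begin{equation}\label{eq:exact}
\widetilde\beta_\tau-\beta_\tau=\widehat D_1^{-1}\av W(\widehat H_i)(Z_i+R_i).
\end{equation}
The smoothed weight satisfies
\[
|\psi_\tau^h(u-v)-\psi^h_\tau(u)|\le|1-2\tau|\min(1,|v|/h)\,\ind(|u|\le|v|+h).
\]
By the definition of $G_i$, it follows that
\begin{equation}\label{eq:H}
\|\widehat H_i-H_i^h\|\le G_i+C\min(1,|\theta_i|/h)\,\omega_\tau(\vartheta_i+2h)\le Cq_i .
\end{equation}
Next, $\vartheta_i\,\omega_\tau(\vartheta_i+2h)\le(\vartheta_i+h)\chi_i$. Hence \eqref{eq:lin} and \eqref{eq:H} give
\begin{equation}\label{eq:R}
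|R_i|\le C|\theta_i|\{q_i+\omega_\tau(\vartheta_i+2h)\}\le C(\ell_i+h)q_i .
\end{equation}
Let $P_i(\tau)=\{n^{-1}\sum_k\Gamma(H_k^h)\}^{-1}W(H_i^h)$ and $U=\av P_iZ_i$. By \eqref{eq:q}--\eqref{eq:R} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:key}
|\widetilde\beta_\tau-\beta_\tau-U(\tau)|\le Ch(\av q_i^2)^{1/2}\le C\big\{h^2+\eta\,\omega_\tau((K+2)h)\big\}\qquad\text{for all }\tau\in T_0 .
\end{equation}

\noindent\textbf{Part 3: the leading term.} We have
\[
\E\psi^h_s(\eps_{ijs})=s+\frac{1-2s}{2h}\int_{\mu_s(y_{ij})-h}^{\mu_s(y_{ij})+h}\PP(y_{ij}\le z)\,dz .
\]
This function of $s$ is Lipschitz, with derivative bounded by $C\{1+\omega_s(h)/h\}$. So \eqref{eq:max} applies to $U$ with $f(s)=C\{1+\omega_s(h)/h\}$. For $I=[s_1,s_2]\subset T_0$, integrating \eqref{eq:omega} gives
\begin{equation}\label{eq:int}
\int_I(1+f)\le C\{s_2-s_1+\bar F(s_2+c_1h)-\bar F(s_1-c_1h)\}\le C .
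\end{equation}
Thus $\sup_{T_0}|U|=O_p\{(nm)^{-1/2}\}$. As $\omega_\tau\le1$, \eqref{eq:key} proves (a).

Under \eqref{eq:noatom}, inequality \eqref{eq:omega} gives $\omega_\tau((K+2)h)\to0$. If also $n/m\to0$, the bound \eqref{eq:key} is $o\{(nm)^{-1/2}\}$. By independence,
\[
nm\,\E|U(\tau)-D_1^{-1}\av g_i|^2\le C\omega_\tau(h)^2\to0 ,
\]
which proves \eqref{eq:linear}. Finally, $\sum_i\E|\sqrt{m/n}\,g_i|^{2+\nu}\le Cn^{-\nu/2}$ by \eqref{eq:Z} and \textbf{A3}, so Lyapunov's theorem applies.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:process}}]
Joint convergence follows from \eqref{eq:linear} and Lyapunov's theorem. Under \eqref{eq:unif}, the bound \eqref{eq:key} is $o\{(nm)^{-1/2}\}$ uniformly in $\tau$. It remains to prove that $\sqrt{nm}\,U$ is asymptotically tight.

Split $T_0$ into finitely many intervals $I_k$ of length at most $r$, and let $v_k=\int_{I_k}(1+f)$. By \eqref{eq:max} and \eqref{eq:int},
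\[
nm\,\E\max_k\sup_{s,t\in I_k}|U(s)-U(t)|^2\le C\sum_kv_k^2\le C\max_kv_k .
\]
By \eqref{eq:int}, Lemma \ref{lem:share} and \eqref{eq:unif}, the upper limit of $\max_kv_k$ tends to zero with $r$. This is asymptotic equicontinuity, and the result follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:var}}]
Work on the event used above. There $\max_i\ell_i\le C\sqrt{n/m}\to0$, so $\max_iq_i\to0$ by \eqref{eq:q}. Hence $\max_i\|\widehat H_i-H_i\|\to0$ and $\widehat D_1-D_1\to0$. Also,
\[
\widehat g_i=W(\widehat H_i)(Z_i+R_i)-\Gamma(\widehat H_i)(\widetilde\beta_\tau-\beta_\tau).
\]
By \eqref{eq:R} and Theorem \ref{th:main}(a), $m\av|\widehat g_i-g_i|^2\xrightarrow{p}0$ at both levels. The matrices $m\,g_i(s)g_i(t)\tp$ are independent and have bounded moments of order $1+\nu/2$. The weak law of large numbers and the Cauchy--Schwarz inequality give $\widehat D_0(s,t)-D_0(s,t)\xrightarrow{p}0$.
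\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:mix}}]
We use Rosenthal's inequality for mixing sequences (Doukhan, 1994, Section 1.4; Rio, 2017, Chapter 2). For centred, geometrically strongly mixing $\xi_j$, not necessarily stationary, even $q$ and $\epsilon>0$,
\[
\E\Big(\sum_j\xi_j\Big)^q\le C_{q,\epsilon}\Big\{\Big(\sum_j\|\xi_j\|_{L^{2+\epsilon}}^2\Big)^{q/2}+\sum_j\|\xi_j\|^q_{L^{q+\epsilon}}\Big\}.
\]
The case $q=4$ handles the second term of $G_i$. Taking $\epsilon=2$ and using Jensen's inequality, we also get
\begin{equation}\label{eq:ros}
\Big\|\sum_j\xi_j\Big\|_{L^q}\le C_q\sqrt m\,r^{1/4}\qquad\text{if }|\xi_j|\le C,\quad \frac1m\sum_j\E|\xi_j|\le Cr,\quad r\ge\frac1m .
\end{equation}

For the first term, fix $i$ and one matrix entry. Half-spaces form a VC class. Hence, for the pseudo-metric $m^{-1}\sum_j\E|\ind(y_{ij}\le X_{ij}\tp b)-\ind(y_{ij}\le X_{ij}\tp b')|$, there are $r$-nets of size at most $Cr^{-v_0}$, with $C,v_0$ depending only on $p$ (van der Vaart and Wellner, 1996, Theorem 2.6.4).

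For each $j$, choose at most $m$ points $z_{jk}$ such that each complementary open interval has probability at most $1/m$ under the law of $y_{ij}$. The hyperplanes $X_{ij}\tp b=z_{jk}$ divide $\mathbb R^{p+1}$ into at most $Cm^{2p+2}$ relatively open faces. On each face, the oscillation in $b$ of $\ind(y_{ij}\le X_{ij}\tp b)$ is bounded by one indicator of mean at most $1/m$.

Pick one point in each face, and chain these points through the nets of radii $2^{-k}\ge1/m$. Apply \eqref{eq:ros} to each link and to the centred oscillation indicators. The $L^q$ norm of the supremum is then at most
\[
C_qm^{-1/2}\Big\{\sum_{k\ge0}2^{kv_0/q-k/4}+m^{(2p+2)/q-1/4}\Big\}+C/m .
\]
This is $O(m^{-1/2})$ for $q>\max(4v_0,8p+8)$.
\end{proof}

\subsection*{Proofs for the ERFE estimator and the lower bounds}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:erfe}}]
Let $a_i$ and $b$ be the ERFE errors in the $i$th intercept and in the slope, and put $\theta_i=(a_i,b\tp)\tp$. The first-order conditions are $e\tp S_i(\tau,\theta_i)=0$ for every $i$ and $\av S_i(\tau,\theta_i)=0$. They imply $\av\theta_i\tp S_i(\tau,\theta_i)=0$, so $\av|\theta_i|^2=O_p(h^2)$ by \eqref{eq:mono}.

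(a) They also imply $\av W(H_i)S_i(\tau,\theta_i)=0$. By \eqref{eq:lin},
\[
|D_1b-\av g_i|\le C\av(G_i|\theta_i|+|\theta_i|^{1+\kappa})=O_p(h^{1+\kappa}).
\]
This is $o_p\{(nm)^{-1/2}\}$ when $n=o(m^\kappa)$.

(b) Conditions \textbf{A1}--\textbf{A3} hold, the last by Lemma \ref{lem:mix}. Put $w=2\tau(1-\tau)$. For $Y\sim\Pi^\tau$, \eqref{eq:phi} gives
\begin{equation}\label{eq:Q}
\E\varphi_\tau(Y-v)=-wv+(2\tau-1)Q(v),\qquad Q(v)=\int_0^v\{\PP(Y\le z)-\tau\}\,dz\ge c|v|\,\Pi([0,|v|/2]).
\end{equation}
The corresponding function for $\Pi_0$ vanishes on $[-1,1]$ and lies between $0$ and $v^2$.

The pooled score vanishes separately on $\{x_{ij}=0\}$ and on $\{x_{ij}=1\}$. By the first bound in \eqref{eq:lin}, the first of these equations gives $\av a_i=O_p(\eta)$. The second then gives
\[
wb=(2\tau-1)\av Q(a_i+b)+O_p(\eta).
\]

The variables $\sqrt m\,e\tp Z_i$ are i.i.d., with variance bounded below and fourth moment bounded above, uniformly in $\Pi$. By the Paley--Zygmund inequality and the law of large numbers, there is $c_2>0$ such that, with probability tending to one, $|e\tp Z_i|\ge3c_2h$ for at least $c_2n$ subjects. Since $e\tp S_i(\tau,\theta_i)=0$, we have $|e\tp Z_i|\le|a_i+b|+|b|$. So either $|b|\ge c_2h$, or $|a_i+b|\ge2c_2h$ for all these subjects. In both cases \eqref{eq:erfebias} follows.

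Given $n_m\to\infty$, let $\epsilon_m=\sup_{k\ge m}\min(n_k,k)^{-1/4}$, which decreases to zero. Take $\Pi$ with a piecewise linear distribution function equal to $\epsilon_m$ at $cm^{-1/2}$ for all large $m$. Then $h\,\Pi([0,ch])/\eta\to\infty$.
\end{proof}

The remaining proofs use Le Cam's method with priors on the effects. If two mixtures are at total variation distance $d$ and their slopes differ by $2r$, then every estimator errs by at least $r$, with probability at least $(1-d)/2$, under some model in one of the mixtures. Let $z_s$ denote the $s$-expectile of $\mathcal N(0,1)$, so that $z_\tau\ne0$.

\begin{proof}[\textbf{Proof of Theorem \ref{th:lower}}]
Let $u_{ij}$ be i.i.d.\ $\mathcal N(0,1)$. Let $t_{ij}$ be the first coordinate of $x_{ij}/(4M)$, and put $c_{ij}=t_{ij}+t_{ij}^2/(2m)-1/2\in[-1,1]$. Let $\xi_i$ be $m^{-1}\sum_jc_{ij}u_{ij}$ plus an independent centred normal variable, chosen so that $\operatorname{Var}\xi_i=1/m$. Compare the models
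\[
y_{ij}=\alpha_i+u_{ij}\qquad\text{and}\qquad y_{ij}=\alpha_i+u_{ij}+\xi_i .
\]
The first has slope zero, and it belongs to $\mathcal M$ by Lemma \ref{lem:mix}. In the second,
\[
\operatorname{Var}y_{ij}=1+(2c_{ij}+1)/m=(1+t_{ij}/m)^2,
\]
so $\mu_s(y_{ij})=\alpha_i+z_s(1+t_{ij}/m)$. Thus \eqref{eq:model} holds, with first slope coordinate $z_s/(4Mm)$. The shift $\xi_i$ can be absorbed in the intercept of $b$ in the definition of $G_i$, and the normal distribution function is Lipschitz. Hence $G_i$ increases by at most $C(|\xi_i|+h)$, and the second model also belongs to $\mathcal M$.

Give the $\alpha_i$ independent $\mathcal N(0,\varsigma^2)$ priors. Conditioning on $(u,\xi)$ shows that the two mixtures are within total variation distance $\sum_i\E|\xi_i|/\varsigma$. This tends to zero as $\varsigma\to\infty$, which gives the bound $c/m$. Next, add $4t_{ij}/\sqrt{nm}$ to the responses of the first model. The Kullback--Leibler divergence is at most $1/2$, so Pinsker's inequality gives the bound $c/\sqrt{nm}$. This proves (a).

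For (b), suppose that such an estimator exists. In both models, $\Sigma_{nm}(\tau,\tau)$ is bounded and does not depend on $\alpha$. Pass to a subsequence along which both matrices converge and $n/m\ge c$. The normal approximation holds for every sequence of effects, hence uniformly in $\alpha$, and hence under the mixtures. Let $\varsigma$ grow so fast that their total variation distance tends to zero. Then, under the first mixture, the first coordinate of $\sqrt{nm}\,\check\beta$ has a centred normal limit both before and after subtracting $z_\tau\sqrt{n/m}/(4M)$. This is impossible.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:indep}}]
We use an oscillating perturbation, as in deconvolution (Fan, 1991). Let $\phi$ be the standard normal density. Let $\Omega$ be the smallest number above $2\sqrt{(m+1)\log n}$ with $|\sin\Omega z_\tau|=1$. In the model with sign $\pm$, let $y_{ij}-\alpha_i$ have density $\phi(u)$ if $x_{ij}=0$, and density $\phi(u)(1\pm\sin\Omega u)$ if $x_{ij}=1$. Both models satisfy \textbf{A1} and, by Lemma \ref{lem:mix}, \textbf{A3}.

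Two integrations by parts and the Riemann--Lebesgue lemma give
\[
\int\varphi_\tau(u-z_\tau)\phi(u)\sin(\Omega u)\,du=-\Omega^{-2}\{(2\tau-1)\phi(z_\tau)\sin\Omega z_\tau+o(1)\}.
\]
Since $\varphi_\tau$ is increasing and $1$-Lipschitz, the two slopes differ by at least $c\,\Omega^{-2}$.

Put $\Lambda_+=(2\pi/\Omega)\mathbb Z$ and $\Lambda_-=\Lambda_++\pi/\Omega$. Draw the $\alpha_i$ independently from $\Lambda_\pm$, with weights proportional to $\exp(-\alpha^2/2)$. For $\alpha\in\Lambda_\pm$, we have $1\pm\sin\Omega(y-\alpha)=1+\sin\Omega y$. Up to a common factor, the two mixture densities of one subject are therefore
\[
\sum_{\alpha\in\Lambda_\pm}\exp\{-(m+1)(\alpha-t)^2/2\}\Big/\sum_{\alpha\in\Lambda_\pm}\exp(-\alpha^2/2),\qquad t=\frac{\sum_jy_{ij}}{m+1}.
\]
By Poisson summation, for $k\in\{1,m+1\}$ and uniformly in $t$,
\[
\sum_{\alpha\in\Lambda_\pm}\exp\{-k(\alpha-t)^2/2\}=\frac\Omega{\sqrt{2\pi k}}\big[1+O(\exp\{-\Omega^2/(2k)\})\big].
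\]
The likelihood ratio is thus $1+O(n^{-2})$ for one subject and $1+O(n^{-1})$ for the panel. The total variation distance tends to zero, and the result follows.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:single}}]
Let $\epsilon=\min(n,m)^{-1/4}$ and let $Y_{ij}$ be i.i.d.\ with law $\Pi_0^\tau$. By \eqref{eq:Q}, $\E\varphi_\tau(Y_{ij}+v)=wv$ for $|v|\le1$. Given $\xi_i\in\{-h,h\}$, put
\[
k_i=\xi_i-\frac{\epsilon\,\varphi_\tau(-\xi_i)}{(1-\epsilon)w}.
\]
If $x_{ij}=0$, let $y_{ij}=\xi_i+Y_{ij}$. If $x_{ij}=1$, let $y_{ij}=0$ with probability $\epsilon$ and $y_{ij}=k_i+Y_{ij}$ otherwise, independently over $(i,j)$.

For fixed $(\xi_i)$ and large $m$, we have $\E\varphi_\tau(y_{ij}-\xi_i)=0$ for all $j$. This is a model with independent errors, $\alpha_i=\xi_i$ and $\beta_\tau=0$. It satisfies \textbf{A1}, \textbf{A3} by Lemma \ref{lem:mix}, and \eqref{eq:noatom} because $\epsilon\to0$.

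Now let the $\xi_i$ be independent with fair signs, and regard the mixture as a single model with $\alpha_i=0$. In it, $\E\varphi_\tau(y_{ij})$ equals $0$ if $x_{ij}=0$ and $-\epsilon(2\tau-1)h/2$ if $x_{ij}=1$. Its slope therefore has exact order $\epsilon h$, and $\epsilon h/\eta\to\infty$.

The atom does not move with $\xi_i$, and $Y_{ij}$ has a bounded density. So conditioning on $\xi_i$ changes the probabilities and expectations in $G_i$ by $O(h)$. The mixture thus satisfies \textbf{A3}, as well as \textbf{A1} and \eqref{eq:noatom}. An estimator that is $O_p(\eta)$ along every sequence of fixed $(\xi_i)$ is also $O_p(\eta)$ under the mixture. Its error there is not $O_p(\eta)$.
\end{proof}

\end{document}
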